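# Maximal breakdown points of fractional factorial designs in linear and generalized linear models

Claude

*Autonomous unpublished manuscript*

## Summary

The breakdown point of trimmed likelihood estimators under outlying responses is governed by the quantity $\mathcal N(X)$ of the design. We determine the minimum of $\mathcal N(X)$ over all designs with $N$ runs, up to $o(N)$, for every hierarchical factorial model with $p\le N$ parameters. The error term is uniform over all models with qualitative factors. It is also uniform over polynomial models on equally spaced levels, if the numbers of levels and the order of the interactions are bounded. Random fractions attain the optimum asymptotically. On them, least trimmed squares has a dimension-free error constant for outlier proportions which stay a fixed amount below the optimum. For many two-level factors with all two-factor interactions, the maximal breakdown point is $\min\{1/8,(1-p/N)/2\}+o(1)$, so that $4p/3$ runs asymptotically reach the breakdown point of the complete factorial.

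For qualitative factors we also construct efficient designs with $O(p)$ runs on which a polynomial time estimator comes within any fixed $\varepsilon$ of the maximal breakdown point. Here the constants depend on $\varepsilon$ and on the largest margin of the model. In logistic regression and log-linear models, the same threshold limits consistent estimation for growing counts, without any equivariance assumption.

*Key words:* Breakdown point, fractional factorial design, hierarchical model, trimmed likelihood estimator, polynomial time, logistic regression, log-linear model

*AMS subject classification:* Primary 62K15, secondary 62F35, 62J12

*Running title:* Breakdown points of fractional factorial designs

## 1 Introduction

Consider an experiment with $k$ factors, where factor $i$ has $q_i\ge2$ levels. Let $\Omega:=\prod_{i=1}^k\{0,\ldots,q_i-1\}$ be the set of cells, ordered coordinatewise, and let $\mu$ be the uniform distribution on $\Omega$. A *hierarchical model* is given by a decreasing set $\mathcal A\subset\Omega$ which contains the $k$ unit vectors. Its linear predictors form the space

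$$\mathcal F:=\operatorname{span}\{\omega\mapsto\omega_1^{a_1}\cdots\omega_k^{a_k};\ a\in\mathcal A\}$$

of dimension $p=|\mathcal A|$. We call the model *qualitative* if membership of $a$ in $\mathcal A$ depends only on the support of $a$. These are the usual models of the analysis of variance and of contingency tables. Other sets $\mathcal A$ give response surface models. We set

$$m:=\max_{a\in\mathcal A}\prod_{i:\,a_i\ne0}q_i,\qquad \delta:=\min_{a\in\mathcal A}\prod_{i=1}^k\Big(1-\frac{a_i}{q_i}\Big).$$

Thus $m$ is the number of cells of the largest margin. We have $\delta\ge1/m$, with equality for qualitative models.

A design consists of $N$ runs $\omega_1,\ldots,\omega_N\in\Omega$, with repetitions allowed. Let the components of $x(\omega)\in\mathbb R^p$ be an orthonormal basis of $\mathcal F$ in $L_2(\mu)$, and put $x_n:=x(\omega_n)$ and $X:=(x_1,\ldots,x_N)^\top$. We identify $\beta\in\mathbb R^p$ with $f=x^\top\beta$, so that $\|\beta\|$ is the $L_2(\mu)$ norm $\|f\|$. Let $\mathcal Y_M(y)$ be the set of samples which differ from the sample $y$ in at most $M$ responses. The breakdown point of an estimator at $y$ is the smallest $M/N$ for which it is unbounded on $\mathcal Y_M(y)$. It depends on the design through

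$$\mathcal N(X):=\max_{0\ne f\in\mathcal F}\operatorname{card}\{n;\ f(\omega_n)=0\}.$$

Müller (1995, 1997) and Mili and Coakley (1996) showed that the largest breakdown point of a regression equivariant estimator is

$$\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}{2}\right\rfloor,\tag{1}$$

and that least trimmed squares (LTS) attains it. Müller and Neykov (2003) obtained the same value for optimally trimmed likelihood estimators in logistic regression and log-linear models. This settles the choice of the estimator for a given design. It leaves two questions for the experimenter. How large can (1) be made with $N$ runs? And can such a value be reached by an estimator which can be computed? In the example of Müller and Neykov, with 46 observations, exact computation already took too long.

The complete factorial has $N-\mathcal N(X)=\delta N$, but its size is exponential in $k$. For fractions with $N$ of the order of $p$, we know of no general answer to the first question. Classical efficiency is no guide, since a saturated orthogonal design which is run twice has breakdown point $1/N$. The quantity $\mathcal N(X)$ also describes the robustness of a design against lost runs; see Ghosh (1979) and, for related criteria, Fontana, Rapallo and Wynn (2021). Abbe, Shpilka and Wigderson (2015) and Baldi and Vershynin (2019) studied the rank of random two-level designs with interactions, and Ferber et al. (2023) studied the independence of all subsets of a given size among random sign vectors. In coding terms, $N-\mathcal N(X)$ is the minimum distance of a punctured Reed–Muller type code over the reals. Binary codes cannot give the answer. For two-level main effects we obtain distance $N/2-o(N)$ at $p=N/2$, which the Plotkin bound excludes modulo 2.

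Concerning the second question, the $L_1$ estimator tolerates a proportion of about $0.239$ of outliers for Gaussian designs, where $1/2$ is possible, and less for random two-level designs (Dwork, McSherry and Talwar 2007, Karmalkar and Price 2019). Klivans, Kothari and Meka (2018) tolerate a small proportion under moment conditions. Over prime fields, Dvir and Shpilka (2011) recover polynomials of degree $r$ from $O(k^r)$ values of which a proportion $e^{-O(r)}$ is wrong. Amireddy et al. (2025) approach the optimal proportion for two-level factors, but they sample from the complete table of $2^k$ responses after the outliers have been placed. For arbitrary linear codes over finite fields, correcting even a small fixed fraction of the minimum distance is NP-hard under randomized reductions (Kudria and Luo 2026).

In this paper we answer the first question asymptotically. For all $N\ge p$, the maximum of (1) over all designs is

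$$\frac12\,\min_U\left\{\mu(U)-\frac{|U\cap\mathcal A|}{N}\right\}+o(1)\qquad(N\to\infty),$$

where $U$ runs through the increasing subsets of $\Omega$ which meet $\mathcal A$. The error term is uniform over all qualitative models, and over all hierarchical models with bounded $m$. For qualitative models we also answer the second question, up to any fixed $\varepsilon$, provided that $N\ge C(m,\varepsilon)\,p$. For smaller $N$ we have no polynomial time estimator of this quality. Our constants are large and have not been optimized.

Section 2 gives an upper bound for all designs, and Section 3 shows that random fractions attain it. Section 4 draws the conclusions for linear models and gives examples. The polynomial time estimator is constructed in Section 5. Logistic regression and log-linear models are treated in Section 6.

## 2 An upper bound for all designs

**Definition 1.** *For a hierarchical model and real $N\ge p$, let*

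$$\Phi(N):=\min\{N\mu(U)-|U\cap\mathcal A|+1;\ U\subset\Omega\text{ increasing},\ U\cap\mathcal A\ne\emptyset\}.$$

This quantity has a simple approximation if no factor is involved in a large share of the parameters. Let $\theta:=\max_i|\{a\in\mathcal A;\ a_i\ne0\}|/p$.

**Lemma 1.** *For $N\ge p$ we have*

$$1+\delta(N-p)\le\Phi(N)\le\min\{\delta N,\,N-p+1\}$$

*and $\Phi(N)\ge\min\{\delta N,\,N-p\}-m\sqrt\theta\,N$.*

**Proof.** Note that $\delta=\min_{a\in\mathcal A}\mu(\omega\ge a)$. The upper bounds follow by taking $U=\{\omega\ge a\}$ and $U=\Omega$. Every admissible $U$ has $\mu(U)\ge\delta$. An increasing and a decreasing set are negatively correlated under a product measure (Harris 1960), so that $|U\cap\mathcal A|\le p\,\mu(U)$. This gives the first lower bound.

For the second one we may assume $U\ne\Omega$, that is $0\notin U$. Choose a maximal family of elements of $U\cap\mathcal A$ with disjoint supports, and let $s$ be its size. If $s>\theta^{-1/2}$, independence gives $1-\mu(U)\le(1-\delta)^s\le1/(\delta s)\le m\sqrt\theta$, and we use $|U\cap\mathcal A|\le p$. If $s\le\theta^{-1/2}$, we use $\mu(U)\ge\delta$ and the fact that every element of $U\cap\mathcal A$ involves one of the at most $ms$ factors of the family. Hence $|U\cap\mathcal A|\le ms\theta p\le m\sqrt\theta N$. ■

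Every function on $\Omega$ is a unique linear combination of the monomials with exponents in $\Omega$. Its *leading exponent* is the lexicographically largest exponent which occurs. A space of dimension $v$ has exactly $v$ different leading exponents. The next result combines the arguments behind the Plotkin and Singleton bounds of coding theory.

**Theorem 1.** *For every hierarchical model, every design with $N\ge p$ runs satisfies $N-\mathcal N(X)\le\Phi(N)$.*

**Proof.** Let $U$ attain the minimum, and put $v:=|U\cap\mathcal A|$. Let $\oplus$ be addition modulo $q_i$ in coordinate $i$. Each cell lies in exactly $|U|$ of the translates $U\oplus s$, $s\in\Omega$. Therefore some translate $U\oplus s$ contains at most $N\mu(U)$ runs. For $a\in U\cap\mathcal A$, the function

$$\omega\mapsto\prod_{i=1}^k\prod_{j=0}^{a_i-1}\big(\omega_i-(s_i\oplus j)\big)$$

belongs to $\mathcal F$, has leading exponent $a$, and vanishes outside $U\oplus s$. These $v$ functions are linearly independent, so a nonzero combination of them vanishes at any $v-1$ prescribed runs. Hence $N-\mathcal N(X)\le\max\{0,N\mu(U)-v+1\}$, which equals $\Phi(N)$ by Lemma 1. ■

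Sets which are not increasing give no better bound. This is the footprint argument for generalized Hamming weights; see Wei (1991) and Geil and Høholdt (2000). For $Z\subset\Omega$ put $V_Z:=\{f\in\mathcal F;\ f=0\text{ on }Z\}$.

**Lemma 2.** *If $V_Z\ne\{0\}$, then $\mu(\Omega\setminus Z)\ge\delta$ and $N\mu(\Omega\setminus Z)-\dim V_Z+1\ge\Phi(N)$.*

**Proof.** Let $U$ be the set of leading exponents of all functions on $\Omega$ which vanish on $Z$. Then $|U|=|\Omega\setminus Z|$ and $|U\cap\mathcal A|\ge\dim V_Z$. Suppose that such a function $f$ has leading exponent $a$ with $a_i<q_i-1$. Multiplying $f$ by the $i$-th coordinate raises $a_i$ by one, because expressing a $q_i$-th power by lower powers produces only smaller exponents. Hence $U$ is increasing, and both claims follow. ■

## 3 Attainment of the bound by random fractions

A *random fraction* consists of $N$ independent runs with distribution $\mu$.

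**Theorem 2.** *For every $m$ and $\varepsilon\in(0,1)$ there exist $N_0$ and $\tau>0$ with the following property. For every hierarchical model with largest margin at most $m$ and every $N\ge\max\{p,N_0\}$, a random fraction satisfies with probability at least $1-\varepsilon$*

$$\operatorname{card}\{n;\ |f(\omega_n)|>\tau\|f\|\}\ge\Phi(N)-\varepsilon N\quad\text{for all }0\ne f\in\mathcal F.\tag{2}$$

*In particular $N-\mathcal N(X)\ge\Phi(N)-\varepsilon N$. For qualitative models, $N_0$ and $\tau$ can be chosen depending on $\varepsilon$ only.*

A uniform law of large numbers cannot give (2), since its error is of order $\sqrt{Np}$, which may be as large as $N$. Instead we split the set where $f$ is small into a part $Z$ determined by few factors and a part of very small measure. There are only polynomially many possible sets $Z$. The second part can be chosen in many ways, but we show that it never contains many more than $\dim V_Z$ runs.

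We need some standard facts. Since $\mathcal A$ is decreasing, the products of univariate orthonormal polynomials with degree vectors in $\mathcal A$ form an orthonormal basis of $\mathcal F$. Each of them is a function of a margin with at most $m$ cells and is therefore bounded by $\sqrt m$. Thus $\|x(\omega)\|^2\le mp$. If $\varphi$ has Lipschitz constant 1 and $\varphi(0)=0$, then symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give, for a random fraction,

$$E\sup_{f\in\mathcal F,\,\|f\|\le1}\Big|\frac1N\sum_{n=1}^N\varphi(f(\omega_n))-\int\varphi(f)\,d\mu\Big|\le4\sqrt{p/N}.\tag{3}$$

We say that a function has *order $m$* if all factors have at most $m$ levels and the function is a sum of functions of at most $m$ factors each. A *cylinder* $C$ is obtained by fixing the levels of some factors, and $\|f\|_C$ is the $L_2$ norm under $\mu(\cdot\mid C)$. All elements of $\mathcal F$ and their restrictions to cylinders have order $m$. The *influence* of factor $i$ is $I_i(f):=\|f-E_if\|^2$, where $E_i$ averages over this factor. The orthogonal decomposition into interactions gives $\sum_iI_i(f)\le m\|f\|^2$.

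For every $\eta>0$ there is $\gamma=\gamma(m,\eta)\in(0,1)$ such that all $f\ne0$ of order $m$ satisfy

$$\max_iI_i(f)\le\gamma\|f\|^2\quad\Longrightarrow\quad\mu(|f|\le\gamma\|f\|)\le\eta.\tag{4}$$

If $\operatorname{Var}f$ is small relative to $\|f\|^2$, this is Chebyshev's inequality. Otherwise it follows from two published results. By the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Section 3), there is a polynomial $Q$ of degree at most $m$ in independent Gaussian variables, with the same mean and variance as $f$, whose Kolmogorov distance from $f$ tends to zero with $\max_iI_i(f)/\operatorname{Var}f$, uniformly for fixed $m$. By Carbery and Wright (2001), $P(|Q|\le\alpha\|Q\|)=O(m\alpha^{1/m})$.

The next two lemmas are related to the regularity lemma of Diakonikolas et al. (2014). The additional point is the approximation by an element of the model which vanishes exactly on $Z$.

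**Lemma 3.** *For $\eta\in(0,1)$ there exist $t'$ and $c>0$, depending only on $m$ and $\eta$, such that for every $f\ne0$ of order $m$ some cylinder $C$ fixing at most $t'$ factors satisfies $\mu(|f|\le c\|f\|\mid C)\le\eta$.*

**Proof.** Let $\|f\|=1$, $\gamma:=\gamma(m,\eta/2)$ and $\kappa:=\eta\gamma^2/16$. Number the factors by decreasing influence, so that $I_i(f)\le m/i$. Put $t_0:=0$ and $t_{l+1}:=\lceil4m^{t_l+1}/\gamma\rceil$. For some $l<\lceil m/\kappa\rceil$, the factors $i$ with $t_l<i\le t_{l+1}$ have total influence at most $\kappa$. Let $g$ be the average of $f$ over these factors. Then $\|f-g\|^2\le\kappa$ and $\|g\|^2\ge1-\kappa$.

Over the cylinders $C$ which fix the factors $i\le t_l$, the mean of $\|g\|_C^2-\|f-g\|_C^2/(2\kappa)$ is at least $1/4$. Hence one of them has

$$\|g\|_C^2\ge\tfrac14,\qquad\|f-g\|_C^2\le2\kappa\|g\|_C^2.$$

On $C$, the function $g$ depends only on factors $i>t_{l+1}$. Their influences there are at most $m^{t_l}\cdot m/t_{l+1}\le\gamma\|g\|_C^2$. By (4), $\mu(|g|\le\gamma\|g\|_C\mid C)\le\eta/2$. By Markov's inequality, $\mu(|f-g|>\gamma\|g\|_C/2\mid C)\le8\kappa/\gamma^2=\eta/2$. Outside these two events we have $|f|>\gamma/4=:c$. ■

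**Lemma 4.** *Let $\eta\in(0,1)$ and let $\rho:(0,1]\to(0,1)$ be any function. There exist $t$ and a finite set $\Sigma\subset(0,1]$, depending only on $m$, $\eta$ and $\rho$, with the following property. For every $f\in\mathcal F$ with $\|f\|=1$ there are $\sigma\in\Sigma$ and a set $Z$ determined by at most $t$ factors such that*

$$\operatorname{dist}(f,V_Z)\le\rho(\sigma)\quad\text{and}\quad\mu(\{|f|\le\sigma\}\setminus Z)\le2\eta.$$

**Proof.** We first show that there is $D_t\ge1$, depending only on $m$ and $t$, with

$$\operatorname{dist}(f,V_Z)\le D_t\,\|f1_Z\|\tag{5}$$

whenever $Z$ is determined by a set $J$ of at most $t$ factors. Write $f=\sum_bf_b\chi_b$, where the $\chi_b$ are the products of orthonormal polynomials in the factors outside $J$, and the $f_b$ depend on the factors in $J$. Membership in $\mathcal F$ means that each $f_b$ lies in the span $\mathcal F_b$ of the monomials with exponents $a_J$ such that $(a_J,b)\in\mathcal A$. On $\mathcal F_b$, the two sides of (5) are seminorms with the same kernel. For given $m$ and $t$ there are only finitely many possibilities for the pair $(\mathcal F_b,Z)$, so one constant serves for all of them. Summing the squared inequalities over $b$ gives (5).

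With $t'$ and $c$ from Lemma 3, define $t_0:=0$, $\sigma_0:=1$ and

$$\alpha_j:=\rho(\sigma_j)/D_{t_j},\qquad t_{j+1}:=t_j+m^{t_j}t',\qquad\sigma_{j+1}:=\min\{\sigma_j,c\alpha_j\}.$$

These sequences depend neither on $f$ nor on the model. Starting with empty sets, we construct sets $J_j$ of at most $t_j$ factors and sets $W_j\subset\Omega$ determined by $J_j$ such that

$$\mu(W_j\cap\{|f|\le\sigma_j\})\le\eta\,\mu(W_j).\tag{6}$$

At step $j$, consider the cylinders $C$ which fix $J_j$ and lie outside $W_j$. Let $Z_j$ be the union of those with $\|f\|_C\le\alpha_j$, and let $R_j$ be the union of the others. If $\mu(R_j)\le\eta$, we stop. Then (5) and (6) show that $Z=Z_j$ and $\sigma=\sigma_j$ have the required properties.

Otherwise we apply Lemma 3 to the restriction of $f$ to each cylinder of $R_j$. We add the resulting subcylinders to $W_j$ and the newly fixed factors to $J_j$. This preserves (6) and increases $\mu(W_j)$ by at least $\eta m^{-t'}$. Hence the construction stops after at most $m^{t'}/\eta$ steps. ■

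The following lemma produces the term $\dim V_Z$ with the exact coefficient 1. Its proof combines sample compression (see Floyd and Warmuth 1995) with the Gaussian perturbation used for margin bounds by Langford and Shawe-Taylor (2002). It is essential that $\eta$ does not depend on $\sigma$.

**Lemma 5.** *Let $\varepsilon\in(0,1)$ and $\eta:=60^{-2/\varepsilon}/2$. For every $\sigma\in(0,1]$ there is $\tau(\sigma)\in(0,1)$, depending only on $m$, $\varepsilon$ and $\sigma$, with the following property. Fix a subspace $V\subset\mathcal F$ of dimension $v\ge1$ and a set $T\subset\Omega$, and draw a random fraction with $N\ge p$. With probability at least $1-4\cdot2^{-N}$, every $g\in V$ with*

$$\|g\|\le1\quad\text{and}\quad\mu(T\cap\{|g|\le\sigma\})\le\eta$$

*has at most $v+2\varepsilon N$ runs in $T\cap\{|g|\le\tau(\sigma)\}$.*

**Proof.** Put $\kappa:=\eta\sigma^2/128$ and $\tau=\tau(\sigma):=(\kappa e^{-m})^{1/(2\varepsilon)}\le\sigma/4$. Let the components of $\psi(\omega)\in\mathbb R^v$ be an orthonormal basis of $V$. Then $\|\psi(\omega)\|^2\le mp\le mN$. For $B\subset\{1,\ldots,N\}$ define

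$$H_B:=I+\frac1{\tau^2N}\sum_{n\in B}\psi(\omega_n)\psi(\omega_n)^\top,\qquad T_B:=\{\omega\in T;\ \psi(\omega)^\top H_B^{-1}\psi(\omega)\le\kappa N\},$$

and let $\nu_B$ be the centered normal distribution with covariance $(NH_B)^{-1}$. Let $\mathcal E_B$ be the set of all $u\in\mathbb R^v$ for which $T_B\cap\{|\psi^\top u|\le\sigma/2\}$ has measure at most $2\eta$ but contains at least $\varepsilon N/2$ runs with $n\notin B$.

Given the runs in $B$, both $T_B$ and $\nu_B$ are fixed and the other runs are independent. Fubini's theorem gives $E\,\nu_B(\mathcal E_B)\le2^N(2\eta)^{\varepsilon N/2}=30^{-N}$. By Markov's inequality and a union bound,

$$\nu_B(\mathcal E_B)<\tfrac14e^{-2N}\quad\text{for all }B\tag{7}$$

holds except with probability $4(2e^2/30)^N\le4\cdot2^{-N}$. We show that (7) implies the assertion.

Suppose that $g=\psi^\top u$ satisfies the two conditions, but that the set $S$ of runs in $T\cap\{|g|\le\tau\}$ has more than $v+2\varepsilon N$ elements. Start with $B=\emptyset$. As long as some $n\in S\setminus B$ has $\omega_n\notin T_B$, add it to $B$. Each step multiplies $\det H_B$ by more than $\kappa/\tau^2$. Since $\operatorname{tr}H_B\le v+mN/\tau^2$, the final set $B$ satisfies

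$$(\kappa/\tau^2)^{|B|}\le\det H_B\le\Big(1+\frac{mN}{v\tau^2}\Big)^v\le\tau^{-2v}e^{mN}.$$

Therefore $(|B|-v)\log\tau^{-2}\le N\log(e^m/\kappa)=\varepsilon N\log\tau^{-2}$, that is $|B|\le v+\varepsilon N$. Thus $S\setminus B$ contains more than $\varepsilon N$ runs, and all of them lie in $T_B$. Moreover $u^\top H_Bu\le2$, because $\|u\|\le1$ and $|g|\le\tau$ at the runs in $B$.

Let $\xi$ have distribution $\nu_B$. For $\omega\in T_B$, the variance of $\psi(\omega)^\top\xi$ is at most $\kappa$, so that $P(|\psi(\omega)^\top\xi|>\sigma/4)\le\eta/8$. By Markov's inequality, the following two statements hold together with probability at least $1/2$:

- the set $T_B\cap\{|\psi^\top\xi|>\sigma/4\}$ has measure at most $\eta$;
- it contains at most half of the runs of $S\setminus B$.

They imply $u+\xi\in\mathcal E_B$. The density of $u+\xi$ with respect to $\nu_B$ has second moment $\exp(Nu^\top H_Bu)\le e^{2N}$. The Cauchy–Schwarz inequality now gives $1/4\le\nu_B(\mathcal E_B)\,e^{2N}$, which contradicts (7). ■

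**Proof of Theorem 2.** It suffices to prove the statement with $5\varepsilon$ in place of $\varepsilon$. Take $\eta$ and $\tau(\cdot)$ from Lemma 5. Let $t$ and $\Sigma$ be given by Lemma 4 for $\eta/3$ and

$$\rho(\sigma):=\min\big\{\sigma\sqrt{\eta/12},\ \varepsilon^2\tau(\sigma/2)/10\big\}.$$

Since $k<p\le N$, at most $N^t2^{m^t}$ sets $Z$ are determined by at most $t$ factors. Consider the following events.

(i) $\sum_n|u(\omega_n)|\le5N\|u\|/\varepsilon$ for all $u\in\mathcal F$.

(ii) Each of these sets $Z$ contains at most $N\mu(Z)+\varepsilon N$ runs.

(iii) The conclusion of Lemma 5 holds for $V_Z$, $T=\Omega\setminus Z$ and $\sigma/2$, for each of these $Z$ with $V_Z\ne\{0\}$ and each $\sigma\in\Sigma$.

By (3) and Markov's inequality, (i) has probability at least $1-\varepsilon$. By Hoeffding's inequality and Lemma 5, (ii) and (iii) hold together with probability at least $1-\varepsilon$ if $N\ge N_0(m,\varepsilon)$. We assume all three events and $N_0\ge1/\varepsilon$.

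Let $\|f\|=1$. Take $\sigma$ and $Z$ from Lemma 4, and let $g$ be the orthogonal projection of $f$ onto $V_Z$. Then $g\ne0$, $\|g\|\le1$ and $\mu(|f-g|>\sigma/2)\le\eta/3$. Hence $\mu(\{|g|\le\sigma/2\}\setminus Z)\le\eta$.

Put $\tau':=\tau(\sigma/2)$. A run with $|f|\le\tau'/2$ lies in $Z$, or has $|f-g|>\tau'/2$, or lies outside $Z$ and has $|g|\le\tau'$. By (ii), (i) and (iii), respectively, the numbers of such runs are at most

$$N\mu(Z)+\varepsilon N,\qquad\varepsilon N,\qquad\dim V_Z+2\varepsilon N.$$

By Lemma 2, the number of runs with $|f|>\tau'/2$ is therefore at least

$$N\mu(\Omega\setminus Z)-\dim V_Z-4\varepsilon N\ge\Phi(N)-5\varepsilon N.$$

This gives (2) with $\tau:=\min_{\sigma\in\Sigma}\tau(\sigma/2)/2$.

Finally, a qualitative model with $m>1/\varepsilon$ has $\Phi(N)\le N/m<\varepsilon N$, so that (2) is trivial. Hence only the constants for $m\le1/\varepsilon$ are needed for qualitative models. ■

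## 4 Application to linear models

A high breakdown point says only that the estimate stays bounded, and the bound could grow rapidly with $p$. We therefore also use a quantitative notion, which does not refer to equivariance.

**Definition 2.** *An estimator $\widehat\beta$ is called $(M,K)$-stable at the design $X$ if*

$$\|\widehat\beta(\overline y)-\beta\|^2\le\frac KN\,\|y-X\beta\|^2\quad\text{for all }\beta\in\mathbb R^p,\ y\in\mathbb R^N,\ \overline y\in\mathcal Y_M(y).$$

Such an estimator has a breakdown point larger than $M/N$ at every sample. If the errors have mean zero and variance $\sigma^2$, its mean squared error is at most $K\sigma^2$, even when the outliers are chosen after seeing the data. Let $\epsilon^*_{\max}(N)$ be the maximum of (1) over all designs with $N$ runs.

**Theorem 3.** *Consider a hierarchical model and $N\ge p$.*

*(a) We have $\epsilon^*_{\max}(N)\le(\Phi(N)+1)/(2N)$. If $2M\ge\Phi(N)$, then no estimator is $(M,K)$-stable, for any design and any $K$.*

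*(b) For $\varepsilon\in(0,1)$ there are $N_0$ and $K$, depending only on $m$ and $\varepsilon$, such that the following holds for $N\ge N_0$. We have $\epsilon^*_{\max}(N)\ge\Phi(N)/(2N)-\varepsilon$. With probability at least $1-\varepsilon$ over a random fraction, the LTS estimator which trims $M$ observations is $(M,K)$-stable for every $M$ with $2M\le\Phi(N)-\varepsilon N$. For qualitative models, $N_0$ and $K$ depend only on $\varepsilon$.*

**Proof.** The bounds on $\epsilon^*_{\max}(N)$ follow from Theorems 1 and 2. If $2M\ge\Phi(N)$, Theorem 1 gives $\beta_0\ne0$ such that $X\beta_0$ has at most $2M$ nonzero entries. Some $\overline y$ then lies in both $\mathcal Y_M(0)$ and $\mathcal Y_M(X\beta_0)$. Stability would force both $\widehat\beta(\overline y)=0$ and $\widehat\beta(\overline y)=\beta_0$.

For (b), assume (2) with $\varepsilon/2$, and let $\widehat\beta\ne\beta$ be an LTS estimate at $\overline y$. Its trimmed sum of squares is at most $\|y-X\beta\|^2$. At most $2M$ runs are contaminated or trimmed. Hence at least $\varepsilon N/2$ other runs satisfy $|x_n^\top(\widehat\beta-\beta)|>\tau\|\widehat\beta-\beta\|$. The triangle inequality on these runs gives

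$$\tau\sqrt{\varepsilon N/2}\,\|\widehat\beta-\beta\|\le2\|y-X\beta\|,$$

so that $K=8/(\varepsilon\tau^2)$ suffices. ■

**Example 1 (All interactions up to a given order).** Take $k$ qualitative factors with $q$ levels and all interactions of at most $r$ factors. Then $m=q^r$, and $\theta\le r/k$ by symmetry. For fixed $q$ and $r$ and $k\to\infty$, Lemma 1 and Theorem 3 give, uniformly in $N\ge p$,

$$\epsilon^*_{\max}(N)=\frac12\min\Big\{q^{-r},\ 1-\frac pN\Big\}+o(1).$$

Up to $N=p/(1-q^{-r})$, a fraction can thus be asymptotically as robust as a design in general position. From this size on, it can be as robust as the complete factorial. The same argument applies to the full quadratic model on three levels, where $\delta=1/3$. The limiting values are as follows.

| Model | Breakdown point of the complete factorial | Runs needed to reach it |
|---|---|---|
| Two levels, main effects | $1/4$ | $2p$ |
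| Two levels, interactions of two factors | $1/8$ | $4p/3$ |
| Two levels, interactions of up to three factors | $1/16$ | $8p/7$ |
| Three levels, quadratic response surface | $1/6$ | $3p/2$ |

**Example 2 (A treatment which interacts with all factors).** Let $\mathcal A=\{0,1\}\times\mathcal A'$, where $\mathcal A'$ is the two-level main effects model. Write $\mu'$ and $\Phi'$ for the quantities belonging to $\mathcal A'$. An increasing set has two slices $U_0\subset U_1$, which contribute $N\mu'(U_j)/2-|U_j\cap\mathcal A'|$. Both terms are nonnegative by the Harris inequality, so $U_0=\emptyset$ is optimal and $\Phi(N)=\Phi'(N/2)$. For $k\to\infty$ we obtain

$$\epsilon^*_{\max}(N)=\frac14\min\Big\{\frac12,\ 1-\frac pN\Big\}+o(1).$$

The value $1/8$ now needs $2p$ runs. Hence $\Phi(N)$ cannot in general be replaced by $\min\{\delta N,N-p\}$.

## 5 High breakdown points in polynomial time

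For a qualitative model, no design and no regression equivariant estimator has a breakdown point above $1/(2m)+1/(2N)$. We now approach this value in polynomial time, with a number of runs which is linear in $p$.

**Theorem 4.** *For every $m$ and $0<\varepsilon<1/(2m)$ there are constants $L$, $C$ and $K$ with the following property. Take any hierarchical model with largest margin $m$ and any multiple $N$ of $L$ with $N\ge Cp$. With probability at least $1-\varepsilon$, the random design described below satisfies:*

*(a) $X^\top X/N\succeq(1-\varepsilon)I$, where $I$ is the information matrix per run of the complete factorial;*

*(b) a regression and scale equivariant estimator is $(M,K)$-stable for all $M\le(\frac1{2m}-\varepsilon)N$.*

*For fixed $m$ and $\varepsilon$ and rational data, the monomial coefficients of this estimator are computed exactly in time polynomial in $N$ and the bit length of the data.*

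The design consists of $R=N/L$ independent blocks. In each block the factors are merged at random into a bounded number of groups, and a complete factorial in the groups is run. Amireddy et al. (2025) use such subcubes for local correction of the complete table.

Fix an integer $G$. The groups are the pairs $(q,j)$ with $2\le q\le m$ and $1\le j\le G$, and group $(q,j)$ has $q$ levels. Let $\Gamma$ be the set of all level combinations of the groups, and $L:=|\Gamma|=(m!)^G$. For block $b$, choose a cell $a\in\Omega$ and labels $j(1),\ldots,j(k)\in\{1,\ldots,G\}$ independently and uniformly. The runs of the block are the cells $\omega^b(z)$, $z\in\Gamma$, with coordinates

$$\omega^b(z)_i:=a_i\oplus z_{(q_i,j(i))}.$$

Each run is uniformly distributed. We write $|f|_b$ for the mean of $|f|$ over block $b$, and $\|f\|_1$ and $\|f\|_4$ for the norms under $\mu$. By hypercontractivity (O'Donnell 2014, Section 10.3), there is $c_0=c_0(m)$ with $\|f\|_4\le c_0\|f\|$ for all $f$ of order $m$. Hölder's inequality then gives $\|f\|\le c_0^2\|f\|_1$.

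**Lemma 6.** *If $G$ and $R/p$ are large enough in terms of $m$ and $\varepsilon$, then with probability at least $1-\varepsilon$ the design satisfies (a) and*

$$\sum_{b=1}^R\big|\,|f|_b-\|f\|_1\big|\le\varepsilon R\,\|f\|_1\quad\text{for all }f\in\mathcal F.\tag{8}$$

**Proof.** Expand $|f|$ in the characters $\chi_w$ of the group $(\Omega,\oplus)$. The block mean of $\chi_w$ equals $\chi_w(a)$ if the $w_i$ sum to zero modulo $q$ in every group $(q,j)$, and it is zero otherwise. If $w_i\ne0$ and all other labels are fixed, at most one value of $j(i)$ makes all these sums zero. By orthogonality of the characters, $|f|_b$ has mean $\|f\|_1$ and variance at most $\|f\|^2/G$.

Let $\zeta_b$ be independent random signs, and let the suprema run over $f\in\mathcal F$ with $\|f\|\le1$. Symmetrization and contraction give

$$E\sup_f\frac1R\sum_b\big|\,|f|_b-\|f\|_1\big|\le G^{-1/2}+2E\sup_f\frac1R\sum_b\zeta_b\big(|f|_b-\|f\|_1\big).$$

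For fixed $z$, the runs $\omega^b(z)$, $b=1,\ldots,R$, form a random fraction. We move the mean over $z$ outside the last supremum and use contraction again. This bounds the last expectation by $\sqrt{p/R}+R^{-1/2}$. If $G^{-1/2}+4\sqrt{p/R}\le\varepsilon^2/(2c_0^2)$, then (8) holds with probability at least $1-\varepsilon/2$.

For (a), let $\varphi(u):=\min\{u^2,T^2\}$ with $T^2:=2c_0^4/\varepsilon$. For $\|f\|=1$ we have $\int\varphi(f)\,d\mu\ge1-c_0^4/T^2=1-\varepsilon/2$. Apply (3) to $\varphi/(2T)$ for each $z$ and average over $z$. The largest deviation of $N^{-1}\sum_n\varphi(f(\omega_n))$ from this integral then has expectation at most $8T\sqrt{p/R}$. If this is at most $\varepsilon^2/4$, then (a) holds with probability at least $1-\varepsilon/2$. ■

Let $\mathcal G$ be the qualitative model on $\Gamma$ which contains all margins with at most $m$ cells. For $f\in\mathcal F$, the restriction $z\mapsto f(\omega^b(z))$ belongs to $\mathcal G$. By Lemma 2, a nonzero element of $\mathcal G$ is nonzero at $L/m$ points or more. Hence there is $c_1=c_1(m,G)$ with

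$$\max_\Gamma|g|\le c_1\max_S|g|\quad\text{for all }g\in\mathcal G\text{ and }S\subset\Gamma\text{ with }|S|>L-L/m.\tag{9}$$

Put $K_1:=\lceil4c_0^2c_1/\varepsilon\rceil$. The estimator makes a trimmed fit in each block and combines the fitted values by weighted $L_1$ regression. The weights are those of the generalized minimum distance decoding of Forney (1966). That convex methods improve when errors come in long blocks is known from Stojnic, Parvaresh and Hassibi (2009).

1. For each block $b$ and $0\le d<L$, find $g_{b,d}\in\mathcal G$ which minimizes the $(L-d)$-th smallest absolute residual in the block. Let $s_{b,d}$ be the minimum. Denote the different values of the $s_{b,d}$ by $0=s_1<s_2<\cdots$.

2. For each $l$, let $d_b$ be the smallest $d$ with $s_{b,d}\le s_l$. Put $g_b:=g_{b,d_b}$ and $w_b:=\max\{0,1-2md_b/L\}$. Find $f_l\in\mathcal F$ which minimizes $\sum_bw_b\,|f-g_b|_b$.

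3. Return $f_l$ for the smallest $l$ such that $\|f_l-f_{l'}\|\le2K_1s_{l'}$ for all $l'>l$.

The last step is a selection rule in the manner of Lepskii (1990).

**Proof of Theorem 4.** Choose $G$ and $C$ according to Lemma 6, and assume its conclusions. Let $\overline y$ be the observed sample. Suppose that $f\in\mathcal F$ and $s\ge0$ satisfy

$$\operatorname{card}\{n;\ |\overline y_n-f(\omega_n)|>s\}\le\Big(\frac1{2m}-\frac\varepsilon2\Big)N,\tag{10}$$

and let $l$ be the largest index with $s_l\le s$. We claim that $\|f_l-f\|\le K_1s$.

Let $e_b$ be the number of residuals in block $b$ which are counted in (10). If $e_b<L$, then $s_{b,e_b}\le s$ and hence $s_{b,e_b}\le s_l$. So $d_b\le e_b$ in every case. Call the block *good* if $d_b+e_b<L/m$, and *bad* otherwise.

In a good block, $|g_b-f|\le2s$ at more than $L-L/m$ points, so that $|g_b-f|_b\le2c_1s$ by (9). Moreover $w_b\ge1-2me_b/L$. In a bad block we have $e_b\ge L/(2m)$ and $d_b\ge L/m-e_b$, so that $-w_b\ge1-2me_b/L$. Adding these inequalities and using (10) gives

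$$\sum_{\text{good}}w_b-\sum_{\text{bad}}w_b\ge R-\frac{2m}L\sum_be_b\ge m\varepsilon R\ge2\varepsilon R.\tag{11}$$

Put $u:=f_l-f$. By the optimality of $f_l$, the triangle inequality, (11) and (8),

$$\begin{aligned}
0&\ge\sum_bw_b\big(|f_l-g_b|_b-|f-g_b|_b\big)\\
&\ge\sum_{\text{good}}w_b|u|_b-\sum_{\text{bad}}w_b|u|_b-4c_1sR\\
&\ge2\varepsilon R\|u\|_1-\varepsilon R\|u\|_1-4c_1sR.
\end{aligned}$$

Hence $\|u\|\le c_0^2\|u\|_1\le K_1s$, as claimed.

For $l'>l$, condition (10) also holds with $s_{l'}$ in place of $s$, so that $\|f_{l'}-f\|\le K_1s_{l'}$. Thus $l$ passes the test of step 3, and the selected index is at most $l$. The returned function is therefore within $2K_1s_l$ of $f_l$, and within $3K_1s$ of $f$.

Now let $\overline y\in\mathcal Y_M(y)$, $f=x^\top\beta$ and $s^2:=2\|y-X\beta\|^2/(\varepsilon N)$. At most $\varepsilon N/2$ residuals of $y$ exceed $s$ in absolute value, so (10) holds. This proves stability with $K=18K_1^2/\varepsilon$.

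To obtain equivariance, compute the least squares estimate and its residual vector $e$. Let $\lambda$ be the first nonzero entry of $e$, or $\lambda=1$ if $e=0$. Apply the procedure to $e/\lambda$, multiply the result by $\lambda$, and add the least squares estimate. The inequality of Definition 2 is invariant under these transformations, and it forces the procedure to return $0$ at the zero sample. Hence the resulting estimator is stable as well as regression and scale equivariant.

Step 1 needs at most $2^L$ linear programs of bounded dimension in each block. Step 2 needs at most $N$ linear programs. In the monomial basis all their data are rational, and $\|f\|^2$ is a rational quadratic form. So the running time is polynomial. ■

## 6 Logistic regression and log-linear models

Let the count $S_n$ be binomial with total $t_n$ and success probability $\pi_n$, where $\operatorname{logit}\pi_n=x_n^\top\beta$, or Poisson with mean $\lambda_n=t_n\exp(x_n^\top\beta)$. An observation is the pair $Y_n=(S_n,t_n)$, and an outlier may change both entries.

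Müller and Neykov (2003) consider samples with $0<S_n<t_n$ in the first model, and with $S_n>0$ and $t_n=1$ in the second. They show that the smallest breakdown point of an optimally trimmed likelihood estimator over these samples is (1). Its maximum over all designs is thus $\epsilon^*_{\max}(N)$, which is determined by Theorem 3.

For arbitrary estimators there is no such bound, because boundedness alone can be achieved trivially when equivariance is missing; see Davies and Gather (2005). However, the same threshold holds for all estimators if we ask for accuracy. Define

$$\mathcal R_M(\widehat\beta,\beta):=E_\beta\sup_{\overline y\in\mathcal Y_M(Y)}\|\widehat\beta(\overline y)-\beta\|^2.$$

Let $z_n:=\log\frac{S_n+1}{t_n-S_n+1}$ in the binomial model and $z_n:=\log\frac{S_n+1}{t_n}$ in the Poisson model.

**Theorem 5.** *Consider either model with a hierarchical linear predictor and $N\ge p$.*

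*(a) If $2M\ge\Phi(N)$, then for every design there is a unit vector $\beta_0$ such that all estimators, all $t_1,\ldots,t_N$, all $\beta$ and all $c>0$ satisfy*

$$\max\{\mathcal R_M(\widehat\beta,\beta),\ \mathcal R_M(\widehat\beta,\beta+c\beta_0)\}\ge c^2/4.$$

*(b) An $(M,K)$-stable estimator applied to $(z_1,\ldots,z_N)$ satisfies*

$$\mathcal R_M(\widehat\beta,\beta)\le\frac KN\sum_{n=1}^N\frac1{\operatorname{Var}_\beta S_n}.$$

**Proof.** By Theorem 1, there is a unit vector $\beta_0$ with $x_n^\top\beta_0=0$ outside two disjoint sets of at most $M$ runs each. Couple samples $Y$ and $Y'$ under $\beta$ and $\beta+c\beta_0$ so that they agree outside these sets. The sample $\overline Y$ which equals $Y'$ on the first set and $Y$ elsewhere lies in $\mathcal Y_M(Y)\cap\mathcal Y_M(Y')$. The squared distances of $\widehat\beta(\overline Y)$ from the two parameters add up to at least $c^2/2$. This gives (a).

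For (b), put $u_n:=z_n-x_n^\top\beta$. By Definition 2, it suffices to show that $Eu_n^2\le1/\operatorname{Var}S_n$. We use $u^2\le e^u+e^{-u}-2$. In the Poisson model, $Ee^{u_n}=1+1/\lambda_n$ and $Ee^{-u_n}=1-e^{-\lambda_n}$. In the binomial model, the inequality $E(S_n+1)^{-1}\le1/((t_n+1)\pi_n)$ and its counterpart for $t_n-S_n$ give

$$Ee^{u_n}\le1+\frac1{(t_n+1)\pi_n},\qquad Ee^{-u_n}\le1+\frac1{(t_n+1)(1-\pi_n)}.$$

The claim follows in both cases. ■

Hence, if $2M\ge\Phi(N)$, no design admits an estimator with $\mathcal R_M(\widehat\beta,\beta)\to0$ for all $\beta$ as $\min_nt_n\to\infty$. If $2M\le\Phi(N)-\varepsilon N$ and $N\ge N_0$, a random fraction admits one with probability at least $1-\varepsilon$, with a constant $K$ which does not depend on the number of factors. Under the conditions of Theorem 4, the estimator of Section 5 can be used for this purpose. The bound in (b) is informative for grouped data and large counts. It does not give a small error for single binary responses.

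## References

Abbe, E., Shpilka, A. and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* **61**, 5229-5252.

Amireddy, P., Behera, A. R., Paraashar, M., Srinivasan, S. and Sudan, M. (2025). Low degree local correction over the Boolean cube. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.* **1**, 699-729.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233-248.

Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion). *Ann. Statist.* **33**, 977-1035.

Diakonikolas, I., Servedio, R. A., Tan, L.-Y. and Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory Comput.* **10**, 27-53.

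Dvir, Z. and Shpilka, A. (2011). Noisy interpolating sets for low-degree polynomials. *Theory Comput.* **7**, 1-18.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proc. 39th ACM Symposium on Theory of Computing*, 85-94.

Ferber, A., Sah, A., Sawhney, M. and Zhu, Y. (2023). Sparse recovery properties of discrete random matrices. *Combin. Probab. Comput.* **32**, 316-325.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning* **21**, 269-304.

Fontana, R., Rapallo, F. and Wynn, H. P. (2021). Circuits for robust designs. arXiv:2106.11213.

Forney, G. D. (1966). Generalized minimum distance decoding. *IEEE Trans. Inform. Theory* **12**, 125-131.

Geil, O. and Høholdt, T. (2000). Footprints or generalized Bezout's theorem. *IEEE Trans. Inform. Theory* **46**, 635-641.

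Ghosh, S. (1979). On robustness of designs against incomplete data. *Sankhyā B* **40**, 204-208.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13-20.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

Klivans, A., Kothari, P. K. and Meka, R. (2018). Efficient algorithms for outlier-robust regression. arXiv:1803.03241.

Kudria, S. and Luo, J. (2026). Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. In *Advances in Neural Information Processing Systems* **15**.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

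Mili, L. and Coakley, C. W. (1996). Robust estimation in structured linear regression. *Ann. Statist.* **24**, 2593-2607.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**, 295-341.

Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413-427.

Müller, Ch. H. (1997). *Robust Planning and Analysis of Experiments.* Lecture Notes in Statistics **124**, Springer, New York.

Müller, Ch. H. and Neykov, N. (2003). Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *J. Statist. Plann. Inference* **116**, 503-519.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press, New York.

Stojnic, M., Parvaresh, F. and Hassibi, B. (2009). On the reconstruction of block-sparse signals with an optimal number of measurements. *IEEE Trans. Signal Process.* **57**, 3075-3085.

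Wei, V. K. (1991). Generalized Hamming weights for linear codes. *IEEE Trans. Inform. Theory* **37**, 1412-1418.
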